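# Estimation of the ℓ₂-norm versus signal detection on sparsity classes in an arbitrary dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model with noise level $\sigma$, the $\ell_2$-norm of a sparse vector can be estimated with an error of the same order as the minimax detection radius. We ask what remains of this fact when sparsity is measured in an arbitrary dictionary $X$. We show that if detection is possible at radius $\sigma\ell$, $\ell\ge2$, on the class $\{X\beta:\|\beta\|_q\le r\}$, $0<q\le1$, then the norm can be estimated with squared risk at most $C\sigma^2\ell^{4-q}$. For some dictionaries no estimator does better. The two bounds match up to constants depending only on $q$. For exact sparsity the corresponding exponent is $4$. For an arbitrary convex class, with the detection radius taken at the least favorable null hypothesis, the exact exponent is $3$. We also treat the quadratic functional and testing with a tolerance.

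## 1. Introduction

Suppose that we observe
$$
y_j=\theta_j+\sigma\xi_j,\qquad j=1,\dots,d, \tag{1}
$$
where $\sigma>0$ is known, the $\xi_j$ are independent $\mathcal N(0,1)$ variables, and $\theta$ lies in a known set $\Theta\subseteq\mathbb R^d$. Write $\|\cdot\|$ for the $\ell_2$-norm and $Q(\theta)=\|\theta\|^2$. For $T=Q$ or $T=\sqrt Q$, the minimax risk is
$$
R_T^*(\Theta)=\inf_{\hat T}\sup_{\theta\in\Theta}\mathbf E_\theta(\hat T-T(\theta))^2 .
$$
If $0\in\Theta$, the detection radius is $\lambda(\Theta)=\inf\{\delta>0:\mathcal R(\delta)\le1/2\}$, where
$$
\mathcal R(\delta)=\inf_\Delta\Big\{\mathbf P_0(\Delta=1)+\sup_{\theta\in\Theta,\ \|\theta\|\ge\delta}\mathbf P_\theta(\Delta=0)\Big\}.
$$
Here $\Delta$ ranges over all tests, and an empty supremum is $0$. Comparing an estimator of the norm with $\delta/2$ gives a test, so Chebyshev's inequality yields
$$
R^*_{\sqrt Q}(\Theta)\ge\lambda^2(\Theta)/16. \tag{2}
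$$

Collier, Comminges and Tsybakov [8] computed both sides of (2) for the class $B_0(s)$ of $s$-sparse vectors and for the $\ell_q$-balls $B_q(r)$. In every zone of the parameters the two sides have the same order. On these classes, measuring the size of a signal is thus no harder than detecting it. Their estimators threshold the coordinates of $y$, and so rely on sparsity in an orthonormal basis.

We ask how much harder it can be when the basis is replaced by a dictionary. For an arbitrary $d\times p$ matrix $X$, set
$$
\Theta_q=XB_q(r),\quad\lambda_q=\lambda(\Theta_q)\quad(0<q\le1),\qquad\quad
\Theta_0=XB_0(s),\quad\lambda_0=\lambda(XB_0(2s)).
$$
Then (1) is sparse regression with fixed design $X$, and $\|\theta\|=\|X\beta\|$ is the signal strength. The use of $2s$ in $\lambda_0$ does not change its order when $X$ is the identity. We explain in Section 2 why it is needed in general.

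Quadratic functionals and detection have mostly been studied one class at a time; see [5, 9] for the former, [3, 14] for the latter, and [7] for both in regression with isotropic random design. For non-smooth norms such as $\ell_1$, estimation is known to be much harder than detection [6, 16, 18]. There the gap is caused by the functional, and it is absent for the $\ell_2$-norm on $\mathbb R^d$. Detection can also be exceptionally easy when the null hypothesis is the apex of a narrow cone [23]. Lower bounds on the detection radius of general sets are given in [1].

The closest general comparison that we know is due to Jia and Polyanskiy [15]. For compact convex sets invariant under sign changes of the coordinates, they bound the sample size needed to estimate the whole vector $\theta$ in terms of the sample size needed for detection. If $\lambda(\Theta)<\sigma\ell$, their result leads to a risk of order $\sigma^2\ell^4\log(2d)$. For the whole vector the exponent $4$ cannot be lowered, as a large ball in $\mathbb R^d$ shows. We are not aware of earlier work on the best exponent for the norm.

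Our main result is that, for $0\le q\le1$ and all large $\ell$,
$$
\sup\big\{R^*_{\sqrt Q}(\Theta_q):\ \lambda_q<\sigma\ell\big\}\ \asymp\ \sigma^2\ell^{\,4-q}. \tag{3}
$$
The supremum is over all dimensions, all dictionaries, and all $r$ (all $s$ if $q=0$). The sign $\asymp$ hides constants depending only on $q$. So the equivalence found in [8] can fail by a power of $\ell$, even on a centrally symmetric polytope. Nevertheless, for $q>0$ the worst case for the norm is strictly better than the worst case for the whole vector. The bound for $q=1$ extends to all convex sets. The estimator applies the usual unbiased quadratic statistic on a subspace chosen from the data.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend at most on $q$.

## 2. Minimax estimation of the ℓ₂-norm

We begin with the lower bound in (3).

**Theorem 1.** *There are absolute constants $c,\ell_0>0$ with the following property. For any $0\le q\le1$, $\sigma>0$ and $\ell\ge\ell_0$, there is a class $\Theta_q$ such that $\lambda_q<\sigma\ell$ and*
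$$
R^*_{\sqrt Q}(\Theta_q)\ge c\,\sigma^2\ell^{4-q}.
$$

The proof is in Section 6. The matching estimator is built from the following approximation result.

**Proposition 1.** *Let $0\le q\le1$, $\ell\ge2$ and $\lambda_q<\sigma\ell$. There is a randomized rule that assigns to an observation with law $\mathcal N(\theta,3\sigma^2I_d)$ a linear subspace $\hat E\subseteq\mathbb R^d$ such that, for all $\theta\in\Theta_q$,*
$$
\mathbf E_\theta\dim\hat E\le C\ell^4\log\ell,\qquad \mathbf E_\theta\operatorname{dist}^2(\theta,\hat E)\le C\sigma^2\ell^{4-q}. \tag{4}
$$

Using auxiliary Gaussian noise, split $y$ into three independent vectors $y^{(1)},y^{(2)},y^{(3)}$ with law $\mathcal N(\theta,3\sigma^2I_d)$. Apply the rule independently to $y^{(1)}$ and $y^{(2)}$, and let $\hat\Pi$ be the orthogonal projection onto the sum of the two subspaces. Define
$$
\hat Q=\|\hat\Pi y^{(3)}\|^2-3\sigma^2\operatorname{rank}\hat\Pi,\qquad \hat N=\sqrt{\max(\hat Q,0)}. \tag{5}
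$$
Averaging over the auxiliary randomness gives non-randomized estimators whose risks are no larger.

**Theorem 2.** *Let $0\le q\le1$ and $\ell\ge2$. For every class $\Theta_q$ with $\lambda_q<\sigma\ell$,*
$$
\sup_{\theta\in\Theta_q}\mathbf E_\theta(\hat N-\|\theta\|)^2\le C\sigma^2\ell^{4-q}.
$$

Proposition 1 and Theorem 2 are proved in Section 7. Together, Theorems 1 and 2 give (3).

The exponent has the following heuristic explanation. Let $\sigma=1$. Detection at radius $\ell$ forces the local entropy of the class to be of order at most $\ell^4$ at all scales above $\ell$. Suppose that a part of the signal with energy $n$ can be neither estimated nor confined to a small subspace. A sum of $m$ such signals, divided by $m^{1/q}$, still belongs to the class. These sums produce entropy $mn$ at the scale $m^{1/2-1/q}\sqrt n$. Solving $mn=\ell^4$ and $m^{1-2/q}n=\ell^2$ gives $n=\ell^{4-q}$.

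The dictionaries in Theorem 1 are well conditioned on sparse vectors, and their dimensions are polynomial in $\ell$. The rule in Proposition 1 comes from the minimax theorem, and we make no claim about its computational cost.

For $q=0$, no bound in terms of $\lambda(XB_0(s))$ alone is possible. Take $s=1$, and let the columns of $X$ be the vectors $(1,u)$ with $u=0$ or $u\in\{\pm D^{-1/2}\}^D$. The first coordinate carries at least half of the energy, so $\lambda(XB_0(1))\le C\sigma$. Now let $a=\sigma D^{1/4}$. The uniform mixture over the signals $a(1,u)$, $u\ne0$, has chi-square divergence $\cosh(D^{-1/2})^D-1<1$ from the law with signal $a(1,0)$. Hence $R^*_{\sqrt Q}(XB_0(1))\ge c\sigma^2\sqrt D$.

## 3. Minimax estimation of the quadratic functional

As in [8], the risk for $Q$ depends on the size of the signal. We therefore intersect the class with $B_2(\kappa)=\{\theta:\|\theta\|\le\kappa\}$.

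**Theorem 3.** *Under the assumptions of Theorem 2, for every $\kappa>0$,*
$$
\sup_{\theta\in\Theta_q\cap B_2(\kappa)}\mathbf E_\theta(\hat Q-Q(\theta))^2\le12\sigma^2\kappa^2+C\sigma^4\ell^{8-2q}. \tag{6}
$$
*For the classes of Theorem 1 and every $\kappa\ge2\sigma\ell^{2-q/2}$,*
$$
R_Q^*(\Theta_q\cap B_2(\kappa))\ge c\,\sigma^4\ell^{8-2q}. \tag{7}
$$

The term $\sigma^2\kappa^2$ is already unavoidable in dimension one. For $X=I_d$, the second term in the rate of [8] is of order $\lambda_q^4$. Theorem 3 shows that for a general dictionary it has to be replaced by $\sigma^4(\lambda_q/\sigma)^{8-2q}$.

## 4. Estimation on convex classes

For a convex set $\Theta$, let
$$
\bar\lambda(\Theta)=\sup_{\theta_0\in\Theta}\lambda(\Theta-\theta_0).
$$
This is the radius of goodness-of-fit testing at the least favorable simple null hypothesis.

**Theorem 4.** *Let $\Theta\subseteq\mathbb R^d$ be convex, $\ell\ge2$ and $\bar\lambda(\Theta)<\sigma\ell$. Then Proposition 1, Theorem 2 and (6) hold for $\Theta$ with $q=1$. In particular,*
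$$
R^*_{\sqrt Q}(\Theta)\le C\sigma^2\ell^3
$$
*with an absolute constant $C$. For all large $\ell$, this order is attained by a centrally symmetric polytope.*

The assumption is translation invariant, so the same bound holds for estimating the distance from $\theta$ to any given point.

If $\Theta=-\Theta$, then $\bar\lambda(\Theta)\le\lambda(2\Theta)\le2\lambda(\Theta)$. The first inequality holds because $\Theta-\theta_0\subseteq2\Theta$. The second holds because an observation of $2\theta$ can be degraded to an observation of $\theta$. For symmetric convex sets it is therefore enough to test the origin, and the last assertion of Theorem 4 follows from Theorem 1 with $q=1$.

Theorem 4 covers the classes $XB_q(r)$ with $1<q<2$. We do not determine the best exponent within this smaller family.

## 5. Consequences for testing with a tolerance

For $0\le\delta_0<\delta_1$, consider the hypotheses
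$$
\mathbf H_0:\ \theta\in\Theta,\ \|\theta\|\le\delta_0,\qquad \mathbf H_1:\ \theta\in\Theta,\ \|\theta\|\ge\delta_1 .
$$
The risk of a test is the sum of its two maximal error probabilities. For the classes of [8], a gap $\delta_1-\delta_0$ of the order of the detection radius suffices for every $\delta_0$. In general a larger gap is needed.

**Corollary 1.** *(i) Under the assumptions of Theorem 2, or of Theorem 4 with $q=1$, suppose that $\delta_1-\delta_0\ge A\sigma\ell^{2-q/2}$ for some $A>0$. Then the test $\mathbf 1\{\hat N>(\delta_0+\delta_1)/2\}$ has risk at most $C/A^2$.*

*(ii) Let $0\le q\le1$ and $M\ge2$. For every $\ell\ge\ell_0(M)$ there are a class $\Theta_q$ with $\lambda_q<\sigma\ell$ and a number $\delta_1\ge c(M)\sigma\ell^{2-q/2}$ such that, for $\delta_0=\delta_1/M$, every test has risk at least $3/4$.*

Part (i) follows from Chebyshev's inequality, and part (ii) is proved in Section 6. Thus a signal far above the detection radius may have a norm that cannot be determined even within a prescribed constant factor.

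## 6. Proofs of the lower bounds

In all proofs we take $\sigma=1$, which is no loss of generality by rescaling.

### 6.1. General tools

For a prior $\mu$, let $\mathbb P_\mu=\int\mathbf P_\theta\,\mu(d\theta)$. If $\theta,\theta'$ are independent with law $\mu$, then
$$
1+\chi^2(\mathbb P_\mu,\mathbf P_0)=\mathbf E\,e^{\langle\theta,\theta'\rangle}. \tag{8}
$$
The total variation distance satisfies $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The two error probabilities of any test between two laws sum to at least $1-\mathrm{TV}$.

We use two known results. First, let $S,S'$ be independent uniform subsets of size $s$ of a set of size $D$. By [8, Lemma 1] and (8), for $u>0$,
$$
\mathbf E\,e^{u|S\cap S'|}\le\Big(1-\frac sD+\frac sDe^u\Big)^s\le\exp(s^2e^u/D). \tag{9}
$$
Second, there is an absolute constant $C_0$ with the following property [12, Theorem 9.2]. Let $p\ge2$, $1\le j\le p$ and $k\ge C_0j\log p$. Let $G$ be a $k\times p$ matrix with independent $\mathcal N(0,1/k)$ entries. Then, with probability at least $3/4$,
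$$
\tfrac12\|\beta\|\le\|G\beta\|\le2\|\beta\|\qquad\text{for all }\beta\in B_0(j). \tag{10}
$$

All the lower bounds follow from one construction.

**Proposition 2.** *Let $0\le q\le1$ and $M\ge2$. For every $\ell\ge\ell_0(M)$ there are a class $\Theta_q$ with $\lambda_q<\ell$, a number $\delta\in[c(M)\ell^{2-q/2},\ell^{2-q/2}]$, and priors $\mu_0,\mu_1$ on $\Theta_q$ such that*
$$
\|\theta\|\le\delta/M\ \ \mu_0\text{-a.s.},\qquad \delta\le\|\theta\|\le2\delta\ \ \mu_1\text{-a.s.},\qquad \mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1})\le1/4 .
$$

### 6.2. Proof of Proposition 2

Let $s\ge2^{12}$ be an integer, and put
$$
D=s^3,\quad p=2D,\quad a^2=\tfrac14\log s,\quad n=sa^2,\quad j=\lceil2s\,n^{q/(4-q)}\rceil,\quad k=\lceil C_0j\log p\rceil .
$$
Then $2s\le j\le p$ and $k\le Cn^{4/(4-q)}$ with an absolute constant $C$. For $q>0$ let $r=as^{1/q}$. With $G$ as above, define
$$
X\beta=\Big(\frac{G\beta}{2M},\ \beta_1,\dots,\beta_D\Big)\in\mathbb R^{k+D}.
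$$
The first $k$ coordinates will reveal the presence of a signal. They will not reveal which half of the dictionary is in use.

*Detection.* Assume that (10) holds. Let $q>0$ and $\beta\in B_q(r)$. Split $\beta$ into blocks $\beta^{(0)},\beta^{(1)},\dots$ of $j$ coordinates, in decreasing order of magnitude. Each entry of $\beta^{(i)}$, $i\ge1$, is at most $j^{-1/q}\|\beta^{(i-1)}\|_q$ in absolute value. Since $q\le1$,
$$
\sum_{i\ge1}\|\beta^{(i)}\|\le j^{1/2-1/q}\sum_{i\ge0}\|\beta^{(i)}\|_q\le j^{1/2-1/q}r=\sqrt n\,(s/j)^{1/q-1/2}\le n^{1/(4-q)} .
$$
Applying (10) to each block gives
$$
\|\beta\|\le2\|G\beta\|+5n^{1/(4-q)}.
$$
For $q=0$ and $\beta\in B_0(2s)$ this inequality is immediate from (10). Hence, if $u$ denotes the first $k$ coordinates of $\theta=X\beta$,
$$
\|\theta\|\le\|u\|+\|\beta\|\le5M\|u\|+5n^{1/(4-q)}.
$$
The chi-square test on these coordinates detects $\|u\|\ge Ck^{1/4}$ with risk at most $1/2$. So, for an absolute constant $C_1\ge1$,
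$$
\lambda_q<C_1Mn^{1/(4-q)}. \tag{11}
$$

*The priors.* Let $\beta$ equal $a$ on a random set $S$ of size $s$ and vanish elsewhere. Let $\mu_1$ be the law of $X\beta$ when $S$ is uniform in $\{1,\dots,D\}$. Let $\mu_0$ be its law when $S$ is uniform in $\{D+1,\dots,2D\}$. Both priors are supported on $\Theta_q$. By (10), they satisfy the required bounds on $\|\theta\|$ with $\delta=\sqrt n$.

We compare both mixtures with
$$
\mathbb Q=\mathcal N(0,vI_k)\otimes\mathcal N(0,I_D),\qquad v=1+\frac n{4M^2k},
$$
and average over $G$, as in soft covering arguments [13]. Fix two coefficient vectors $\beta,\beta'$ from the same prior. A row of $G/(2M)$ maps them to a centered Gaussian pair $(U,U')$ with variances $v-1$ and covariance
$$
\gamma=\frac{\langle\beta,\beta'\rangle}{4M^2k}\in[0,v-1].
$$
Let $\varphi_v$ be the $\mathcal N(0,v)$ density. The function $\mathbf E[\varphi_1(x-U)\varphi_1(x-U')]$ is a bivariate normal density evaluated at $(x,x)$. It equals $e^{-x^2/(v+\gamma)}/(2\pi\sqrt{v^2-\gamma^2})$. Therefore
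$$
\int\frac{\mathbf E[\varphi_1(x-U)\varphi_1(x-U')]}{\varphi_v(x)}\,dx=\frac v{v-\gamma}\le1+\gamma .
$$
The $k$ independent rows thus contribute a factor at most $e^{\langle\beta,\beta'\rangle}$ to the second moment of the likelihood ratio. The last $D$ coordinates contribute at most the same factor. By (9), for $i=0,1$,
$$
1+\mathbf E_G\,\chi^2(\mathbb P_{\mu_i},\mathbb Q)\le\mathbf E\,e^{2a^2|S\cap S'|}\le\exp(s^{-1/2})\le1+2s^{-1/2}.
$$
By Markov's inequality, the two divergences sum to at most $8s^{-1/2}$ with probability at least $1/2$. Fix a matrix $G$ for which both this bound and (10) hold. Then $\mathrm{TV}(\mathbb P_{\mu_0},\mathbb P_{\mu_1})\le2s^{-1/4}\le1/4$.

Finally, take the largest $s$ for which the right side of (11) is at most $\ell$. For $\ell\ge\ell_0(M)$ we have $s\ge2^{12}$ and $c(M)\ell^{4-q}\le n\le\ell^{4-q}$. ∎

### 6.3. Proofs of Theorem 1, of (7) and of Corollary 1(ii)

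Corollary 1(ii) follows from Proposition 2 with $\delta_1=\delta$. Now take $M=2$. The values of $\|\theta\|$ under the two priors are separated by $\delta/2$, and those of $Q(\theta)$ by $3\delta^2/4$. Under one of the two priors, any estimator errs by at least half of the separation with probability at least $3/8$. Both priors are supported in $B_2(2\delta)$. This proves Theorem 1 and (7). ∎

## 7. Proofs of the upper bounds

In this section $\Theta$ is either a class $\Theta_q$ with $\lambda_q<\ell$, or a convex set with $\bar\lambda(\Theta)<\ell$. In the second case we put $q=1$ and speak of the *convex case*. Let $b=2^{1/q}$ for $q>0$ and $b=2$ for $q=0$.

A set is *$\rho$-separated* if its distinct points are at distance at least $\rho$. We say that $\Gamma\subseteq\mathbb R^d$ has *property $\mathsf P(h,\rho_0)$* if, for every $\rho\ge\rho_0$, each $\rho$-separated subset of $\Gamma$ of diameter at most $4\rho$ has at most $e^h$ points. Taking maximal separated sets at successive dyadic scales, we then get, for all $x\in\mathbb R^d$, $\rho\ge\rho_0$ and integers $j\ge1$:
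$$
\Gamma\cap B(x,2^j\rho)\ \text{ is covered by at most } e^{jh}\text{ balls of radius }\rho. \tag{12}
$$

We need three lemmas, which are proved in the Appendix. The first is the only place where the assumption on detection is used.

**Lemma 1.** *The set $\Theta$ has property $\mathsf P(2^{13}\ell^4,2b\ell)$.*

**Lemma 2.** *Let $q>0$ and let $\Theta$ be bounded. There is a constant $C_2\ge1$, depending only on $q$, such that $A\Theta$ has property $\mathsf P(C_2\ell^4,C_2\ell)$ for every linear map $A$ of operator norm at most $1$.*

**Lemma 3.** *Let $\Gamma$ have property $\mathsf P(h,\rho_0)$ with $h\ge1$. Let $\zeta$ be a random vector with finitely many values in $\Gamma$, and let $g\sim\mathcal N(0,I_d)$ be defined on the same probability space. If $\mathbf E\|\zeta-\mathbf E\zeta\|^2\le R^2$ and $R\ge16\rho_0$, then*
$$
\mathbf E\langle\zeta,g\rangle\le R\Big(\tfrac1{16}\sqrt{2I(\zeta;g)}+9\sqrt h\Big),
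$$
*where $I$ denotes mutual information.*

### 7.1. One step of the approximation

The main step uses Eldan's stochastic localization [10, 11]. The idea that sums of many elements of a body constrain its entropy at different scales is familiar from Maurey's empirical method. The exponent $1/q-1/2$ also appears in the theory of regular ellipsoids [4, 20].

**Proposition 3.** *Let $\Gamma$ have property $\mathsf P(h,\rho_0)$ with $h=C_2\ell^4$ and $\rho_0=C_2\ell$. Let $\vartheta$ take finitely many values in $\Gamma$, and put $n=\mathbf E\|\vartheta-\mathbf E\vartheta\|^2$. We observe $\vartheta+\xi$ with an independent $\xi\sim\mathcal N(0,I_d)$, and $\hat\vartheta$ denotes the posterior mean.*

*(a) We have $\mathbf E\|\vartheta-\hat\vartheta\|^2\le n/4+C\ell^4$.*

*(b) Suppose in addition that $0<q\le1$ and*
$$
m^{-1/q}(x_1+\dots+x_m)\in\Gamma\qquad\text{for all }m\ge1\text{ and }x_1,\dots,x_m\in\Gamma. \tag{13}
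$$
*Then there is a subspace $F$, depending on the observation and on independent randomization, such that*
$$
\mathbf E\dim F\le C\ell^4,\qquad \mathbf E\operatorname{dist}^2(\vartheta-\hat\vartheta,F)\le n/4+C\ell^{4-q}.
$$

*Proof.* Let $m\ge1$ be an integer such that
$$
mn\ge10^4h,\qquad m^{1/2-1/q}\sqrt n\ge16\rho_0. \tag{14}
$$
If $m\ge2$, assume (13). If $m=1$, all powers of $m$ are read as $1$. We construct $F$ such that
$$
\mathbf E\operatorname{dist}^2(\vartheta-\hat\vartheta,F)\le n/4,\qquad\mathbf E\dim F\le mn,\qquad F=\{0\}\ \text{ if }m=1. \tag{15}
$$

*Step 1: continuous observation.* Adding an independent Brownian bridge, we may assume that we observe $Y_t=t\vartheta+B_t$, $0\le t\le1$, where $B$ is a standard Brownian motion. Let $(\mathcal F_t)$ be the filtration of $Y$, and set
$$
a_t=\mathbf E[\vartheta\mid\mathcal F_t],\qquad\Sigma_t=\operatorname{Cov}(\vartheta\mid\mathcal F_t).
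$$
These processes are bounded and continuous, and $a_1=\hat\vartheta$ by sufficiency. By the filtering equations [19], $W_t=Y_t-\int_0^ta_u\,du$ is an $(\mathcal F_t)$-Brownian motion and
$$
a_1-a_0=\int_0^1\Sigma_t\,dW_t. \tag{16}
$$
For stopping times $\tau\le\tau'\le1$, the law of total variance gives
$$
\mathbf E[\Sigma_{\tau'}\mid\mathcal F_\tau]\preceq\Sigma_\tau. \tag{17}
$$

*Step 2: removing the directions of large posterior variance.* If $m=1$, put $P_t=P=I_d$. If $m\ge2$, start from $\tau_0=0$ and $P^{(0)}=I_d$, and proceed recursively.

Let $\tau_i$ be the first time $t\in[\tau_{i-1},1]$ at which $P^{(i-1)}\Sigma_tP^{(i-1)}$ has an eigenvalue at least $1/m$. If there is no such time, let $\tau_i=1$. Let $\Pi_i$ be the spectral projection of $P^{(i-1)}\Sigma_{\tau_i}P^{(i-1)}$ corresponding to $[1/m,\infty)$, and put $P^{(i)}=P^{(i-1)}-\Pi_i$.

The rank drops whenever $\tau_i<1$, so $\tau_{d+1}=1$. Set $P=P^{(d+1)}$, and $P_t=P^{(i-1)}$ for $\tau_{i-1}<t\le\tau_i$. The process $(P_t)$ is predictable, and by continuity of $\Sigma_t$,
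$$
\|P_t\Sigma_tP_t\|_{\rm op}\le1/m,\qquad0<t\le1. \tag{18}
$$

In both cases let $F=\ker P$. For $m\ge2$, (17) gives
$$
\mathbf E\operatorname{tr}(P^{(i)}\Sigma_{\tau_i})+\frac1m\mathbf E\operatorname{rank}\Pi_i\le\mathbf E\operatorname{tr}(P^{(i-1)}\Sigma_{\tau_i})\le\mathbf E\operatorname{tr}(P^{(i-1)}\Sigma_{\tau_{i-1}}).
$$
Summing over $i$ yields $\mathbf E\dim F\le m\operatorname{tr}\Sigma_0=mn$. Moreover, $P\preceq P_t$ for all $t$, so (17) implies
$$
\mathbf E\operatorname{dist}^2(\vartheta-\hat\vartheta,F)=\mathbf E\operatorname{tr}(P\Sigma_1)\le\mathcal E:=\int_0^1\mathbf E\operatorname{tr}(P_t\Sigma_t)\,dt .
$$
It remains to show that $\mathcal E\le n/4$.

*Step 3: a Gaussian vector correlated with $\vartheta$.* Let $W'$ be a Brownian motion independent of everything above, and define
$$
Z_t=\int_0^tP_u\,dW_u+\int_0^t(I_d-P_u)\,dW'_u,\qquad g=Z_1.
$$
By Lévy's characterization, $Z$ is a standard Brownian motion, so $g\sim\mathcal N(0,I_d)$. Since $\mathbf E[\vartheta\mid Y,W']=a_1$, equation (16) and the Itô isometry give
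$$
\mathbf E\langle\vartheta,g\rangle=\mathcal E. \tag{19}
$$
By data processing and sufficiency,
$$
I(\vartheta;g)\le I(\vartheta;Y_1)\le n/2. \tag{20}
$$

Let $m\ge2$ and $w=\mathbf E[\vartheta-a_0\mid g]$. By Itô's representation theorem, $w=\int_0^1\Psi_t\,dZ_t$ for a predictable matrix process with $\mathbf E\int_0^1\|\Psi_t\|_F^2\,dt=\mathbf E\|w\|^2$. Here $\|\cdot\|_F$ is the Frobenius norm. Hence
$$
\mathbf E\|w\|^2=\mathbf E\langle a_1-a_0,w\rangle=\mathbf E\int_0^1\operatorname{tr}(\Sigma_tP_t\Psi_t^\top)\,dt\le\Big(\mathbf E\int_0^1\|\Sigma_tP_t\|_F^2\,dt\Big)^{1/2}\big(\mathbf E\|w\|^2\big)^{1/2}.
$$
By (18),
$$
\|\Sigma_tP_t\|_F^2\le\|\Sigma_t^{1/2}\|_F^2\,\|\Sigma_t^{1/2}P_t\|_{\rm op}^2\le\operatorname{tr}(\Sigma_t)/m.
$$
Since $\mathbf E\operatorname{tr}\Sigma_t\le n$, we conclude that
$$
\mathbf E\|w\|^2\le n/m. \tag{21}
$$

*Step 4: adding $m$ copies.* Given $g$, draw $\vartheta_1,\dots,\vartheta_m$ independently from the conditional law of $\vartheta$ given $g$. Put
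$$
\zeta=m^{-1/q}(\vartheta_1+\dots+\vartheta_m)\in\Gamma .
$$
For $i\ne i'$ we have $\mathbf E\langle\vartheta_i-a_0,\vartheta_{i'}-a_0\rangle=\mathbf E\|w\|^2$. So, by (21),
$$
\mathbf E\|\zeta-\mathbf E\zeta\|^2\le R^2:=2m^{1-2/q}n .
$$
Conditional independence and (20) give $I(\zeta;g)\le mI(\vartheta;g)\le mn/2$. By (19), $\mathbf E\langle\zeta,g\rangle=m^{1-1/q}\mathcal E$. By (14), Lemma 3 applies and yields
$$
\mathcal E\le\sqrt2\,n\Big(\frac1{16}+9\sqrt{\frac h{mn}}\Big)\le\frac n4 .
$$
This proves (15).

*Step 5: the choice of $m$.* If $n\ge C\ell^4$ with $C$ large, then (14) holds with $m=1$. Otherwise we use $\mathbf E\|\vartheta-\hat\vartheta\|^2\le n$. This proves (a).

For (b), let $C_3\ge10^4C_2$ be a large constant. If $n<C_3\ell^{4-q}$, take $F=\{0\}$. Otherwise take $m=\lceil10^4h/n\rceil$. Then $m\le2\ell^q$, and
$$
m^{1/2-1/q}\sqrt n\ge2^{1/2-1/q}\sqrt{C_3}\,\ell .
$$
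So (14) holds when $C_3$ is large enough. If $m=1$, then $F=\{0\}$. If $m\ge2$, then $\mathbf E\dim F\le mn\le2\cdot10^4h$. ∎

### 7.2. Proof of Proposition 1, including the convex case

We use the minimax theorem in the following form [17]. Consider a dominated model, a compact metric action space, and a non-negative loss that is continuous in the action. Then some randomized rule has maximal risk equal to the supremum of the Bayes risks over finitely supported priors.

Our actions are the subspaces of $\mathbb R^d$, which form a finite union of Grassmannians. The loss is
$$
\frac{\operatorname{dist}^2(\theta,E)}{\ell^{4-q}}+\frac{\dim E}{\ell^4\log\ell}.
$$
It therefore suffices to prove (4) on average over a given finitely supported prior. In the convex case we may then replace $\Theta$ by the convex hull of the support, which is bounded.

Put $t_j=2^{-j}/6$. Since $2\sum_{j\ge1}t_j=1/3$, the observation can be split into two finite series of samples $\sqrt{t_j}\,\theta+\xi^{(j)}$, all with independent standard Gaussian noises. We use each series in decreasing order of $j$. Every step is applied conditionally on the past, with the current posterior as the prior.

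*First series.* Let $j=J_1,\dots,1$. Let $V_j$ be the mean squared error of the posterior mean of $\theta$ after sample $j$, and let $V_{J_1+1}$ be the prior variance.

The set $\sqrt{t_j}\,\Theta$ satisfies the assumption of Proposition 3(a). For $q>0$ this is Lemma 2. For $q=0$ the set equals $\Theta$, and Lemma 1 applies with $C_2=2^{13}$. Hence
$$
V_j\le V_{j+1}/4+C\ell^4/t_j .
$$
The series $\sum_j4^{1-j}/t_j$ converges. Taking $J_1$ large enough for the given prior, we obtain $V_1\le C\ell^4$. If $q=0$, let $\hat E$ be the span of the posterior mean, and the proof is complete.

*Second series.* Let $q>0$, $J=\lceil\log_2\ell\rceil$ and $j=J,\dots,1$. Start from $E_{J+1}=\{0\}$, and let $\hat\theta_{J+1}$ be the posterior mean after the first series.

At step $j$, let $A$ be $\sqrt{t_j}$ times the orthogonal projection onto $E_{j+1}^\perp$. Projecting the $j$th sample and adding noise in $E_{j+1}$ gives an observation of $\vartheta=A\theta$ in standard Gaussian noise. The set $\Gamma=A\Theta$ satisfies (13), by the inequality $\|\beta+\beta'\|_q^q\le\|\beta\|_q^q+\|\beta'\|_q^q$ or by convexity. By Lemma 2, we can apply Proposition 3(b), which gives a subspace $F$.

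Put $E_j=E_{j+1}+F$. Let $\hat\theta_j$ be the posterior mean of $\theta$ given everything used so far, and define
$$
U_j=\mathbf E\operatorname{dist}^2(\theta-\hat\theta_j,E_j).
$$
Since $\theta-t_j^{-1/2}\vartheta\in E_{j+1}$,
$$
\operatorname{dist}(\theta-t_j^{-1/2}\hat\vartheta,E_j)\le t_j^{-1/2}\operatorname{dist}(\vartheta-\hat\vartheta,F).
$$
Replacing $t_j^{-1/2}\hat\vartheta$ by $\hat\theta_j$ can only decrease the mean square of the left side. Therefore
$$
U_j\le U_{j+1}/4+C\ell^{4-q}/t_j,\qquad\mathbf E\dim E_j\le\mathbf E\dim E_{j+1}+C\ell^4 .
$$
As $U_{J+1}=V_1\le C\ell^4$, it follows that
$$
U_1\le C4^{-J}\ell^4+C\ell^{4-q}\le C\ell^{4-q},\qquad\mathbf E\dim E_1\le C\ell^4\log\ell .
$$
The subspace $\hat E=E_1+\mathbb R\hat\theta_1$ has the required properties. ∎

### 7.3. Proofs of Theorem 2, of (6) and of Theorem 4

Let $\hat D=\operatorname{rank}\hat\Pi$ and $\nu=\|\hat\Pi\theta\|$. The quantity $\|\theta-\hat\Pi\theta\|^2$ is bounded by each of two independent copies of $\operatorname{dist}^2(\theta,\hat E)$. Its square is therefore bounded by their product, and (4) gives
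$$
\mathbf E_\theta\|\theta-\hat\Pi\theta\|^4\le C\ell^{8-2q},\qquad\mathbf E_\theta\hat D\le C\ell^4\log\ell\le C\ell^{8-2q}. \tag{22}
$$
Given $\hat\Pi$, the statistic $\hat Q$ in (5) has mean $\nu^2$ and variance $12\nu^2+18\hat D$. Since $Q(\theta)-\nu^2=\|\theta-\hat\Pi\theta\|^2$, the bound (6) follows from (22).

For the norm we argue as in [8], using
$$
(\hat N-\nu)^2\le\min\big\{|\hat Q-\nu^2|,\ (\hat Q-\nu^2)^2/\nu^2\big\}.
$$
Take the first bound if $\nu^2\le\hat D^{1/2}$ and the second otherwise. This gives $\mathbf E_\theta[(\hat N-\nu)^2\mid\hat\Pi]\le30\hat D^{1/2}$. By (22),
$$
\mathbf E_\theta(\hat N-\|\theta\|)^2\le60\,\mathbf E_\theta\hat D^{1/2}+2\,\mathbf E_\theta\|\theta-\hat\Pi\theta\|^2\le C\ell^{4-q}.
$$
The convex case was included throughout, so the upper bounds of Theorem 4 are proved as well. ∎

## 8. Appendix: Auxiliary lemmas

*Proof of Lemma 1.* Let $\rho\ge2b\ell$, and let $T\subseteq\Theta$ be $\rho$-separated with diameter at most $4\rho$. Suppose that $H=\log|T|>2^{13}\ell^4$.

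We put Gaussian weights on $T$, centered at the point where their total mass is largest. The same maximality property makes the discrete Gaussian measure on a lattice sub-Gaussian [2]. Let $\gamma=H/(32\rho^2)$, and let $z$ maximize
$$
\Phi(x)=\sum_{t\in T}e^{-\gamma\|t-x\|^2},\qquad x\in\mathbb R^d .
$$
Evaluating $\Phi$ at a point of $T$ shows that $\Phi(z)\ge e^{H/2}$. Let $t,t'$ be independent random points of $T$ with probabilities $e^{-\gamma\|t-z\|^2}/\Phi(z)$. Each of these probabilities is at most $e^{-H/2}$. The condition $\nabla\Phi(z)=0$ gives $z=\mathbf Et$. The inequality $\Phi(z+x/(2\gamma))\le\Phi(z)$ gives
$$
\mathbf E\,e^{\langle x,t-z\rangle}\le\exp(8\rho^2\|x\|^2/H),\qquad x\in\mathbb R^d.
$$
Put $U=t-z$ in the convex case and $U=t-t'$ otherwise. In both cases
$$
\|U\|\le4\rho,\qquad\mathbf P(\|U\|<\rho/2)\le e^{-H/2},\qquad\mathbf E\,e^{\langle x,U\rangle}\le\exp(16\rho^2\|x\|^2/H).
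$$

Let $\alpha=2\ell/\rho\le1/b$, and let $\mu$ be the law of $\alpha U$ given $\|U\|\ge\rho/2$. This prior is supported on vectors of norm at least $\ell$. They lie in $\Theta-z$ in the convex case, where $z\in\Theta$. Otherwise they lie in $\Theta_q$ if $q>0$, and in $XB_0(2s)$ if $q=0$. In each case the assumption on detection forces $\mathrm{TV}(\mathbb P_\mu,\mathbf P_0)\ge1/2$, and so $\chi^2(\mathbb P_\mu,\mathbf P_0)\ge1$. But (8) gives
$$
1+\chi^2(\mathbb P_\mu,\mathbf P_0)\le\frac{\exp(256\alpha^4\rho^4/H)}{(1-e^{-H/2})^2}=\frac{\exp(2^{12}\ell^4/H)}{(1-e^{-H/2})^2}<2,
$$
a contradiction. ∎

*Proof of Lemma 2.* The counting argument is of the kind used for Ruzsa's covering lemma [22]. Write $h_1=2^{13}\ell^4$ and $\rho_1=2b\ell$. Take a $\rho$-separated subset of $A\Theta$ of diameter at most $4\rho$. Let $T\subseteq\Theta$ consist of one preimage of each of its points, and fix $t_0\in T$.

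Put $K_0=\Theta-t_0$ in the convex case and $K_0=\Theta$ otherwise. The set $K_0$ is bounded and star-shaped about $0$. It satisfies $K_0+K_0\subseteq bK_0$ and $T-t_0\subseteq bK_0$. Define
$$
K=\{x\in bK_0:\ \|Ax\|\le4\rho\}.
$$
Then $K$ is bounded and star-shaped, and it contains $T-t_0$. Since $b\ge2$, we have $K+K\subseteq bK$. By Lemma 1, $K$ has property $\mathsf P(h_1,b\rho_1)$.

Let $\mathcal U$ be a maximal $\rho$-separated subset of $K$; it is finite and non-empty. The points
$$
b^{-1}(t-t_0+u/16),\qquad t\in T,\ u\in\mathcal U,
$$
belong to $K$, and any two of them are at distance at least $\rho/(16b)$. This is clear when they have the same $t$. When $t\ne t'$, their images under $A$ are at distance at least $(\rho-8\rho/16)/b$, and $A$ is a contraction.

Let $j$ be the least integer with $2^j>32b$, and assume that $\rho\ge2^jb\rho_1$. By maximality of $\mathcal U$ and by (12), the set $K$ is covered by at most $|\mathcal U|e^{jh_1}$ balls of radius $2^{-j}\rho$. Each such ball contains at most one of the points above. Hence $|T|\,|\mathcal U|\le|\mathcal U|e^{jh_1}$. Thus $A\Theta$ has property $\mathsf P(jh_1,2^jb\rho_1)$. ∎

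*Proof of Lemma 3.* A law with mean $x$ has Kullback–Leibler divergence at least $\|x\|^2/2$ from $\mathcal N(0,I_d)$. So $\mathbf E\|\mathbf E[g\mid V]\|^2\le2I(V;g)$ for every finitely valued $V$. By the Cauchy–Schwarz inequality, for any vector-valued function $f$ (compare [21]),
$$
\mathbf E\langle f(V),g\rangle\le\big(2I(V;g)\,\mathbf E\|f(V)\|^2\big)^{1/2}. \tag{23}
$$

Put $\rho=R/16$. For each $j\ge1$, fix a covering of $\Gamma\cap B(\mathbf E\zeta,2^j\rho)$ as in (12). Let $J$ be the least $j\ge1$ with $\|\zeta-\mathbf E\zeta\|\le2^j\rho$. Let $v=v(\zeta)$ be the center of a ball of the $J$th covering that contains $\zeta$.

We have $J\le1+\|\zeta-\mathbf E\zeta\|/\rho$, so $\mathbf EJ\le17$. Comparison with the weights $2^{-j}$ shows that the entropy of $J$ is at most $(\log2)\,\mathbf EJ$. Hence the entropy of $v$, and with it $I(v;g)$, is at most $(h+\log2)\,\mathbf EJ\le34h$.

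Also, $\|\zeta-v\|\le R/16$ and $\mathbf E\|v-\mathbf E\zeta\|^2\le(17R/16)^2$. Applying (23) with $V=\zeta$ and with $V=v$, we obtain
$$
\mathbf E\langle\zeta,g\rangle=\mathbf E\langle\zeta-v,g\rangle+\mathbf E\langle v-\mathbf E\zeta,g\rangle\le\frac R{16}\sqrt{2I(\zeta;g)}+\frac{17R}{16}\sqrt{68h}.
$$
The last term is at most $9R\sqrt h$. ∎
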